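**Mathematics**

Claude

*Autonomous unpublished manuscript*

# The Number of Independent Observations That Can Be Extracted from a Sample with Chainwise Dependence

**ABSTRACT:** We consider conditionally independent observations whose hidden controlling sequence is stationary, takes finitely many values and has a known law. The conditional densities are unknown and range over any class containing all smooth compactly supported densities. We ask how accurately $n$ such observations can be turned into $m$ independent observations from their marginal density. The least worst-case error in total variation (Le Cam's deficiency) is found for all $n$ and $m$ as the value of a finite linear program. If the control is a regular Markov chain, this error can tend to zero with $m$ proportional to $n$ if and only if the transition matrix has no eigenvalue in $(0,1)$. For a two-state chain with positive transition probabilities and second eigenvalue $\rho$, the limiting error is computed for every limit of $m/n$ in $(0,1]$. The largest fraction that can be extracted is $0$ for $\rho>0$, $1$ for $\rho=0$, and $1/(2+\rho)$ for $\rho<0$. For $\rho>0$ the limiting error has a corner at every rational ratio in $(0,1)$.

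**Key words:** sequence with chainwise dependence, comparison of experiments, deficiency, thinning, Markov chain

Kvatadze and Pharjiani [1] bounded the error of a kernel density estimate in two models, one with an independent controlling sequence and one with a Markov controlling sequence, and ended by comparing the two bounds. Here we compare the models themselves. How many observations of the first model can be obtained from $n$ observations of the second, when the densities are unknown?

Let $\{\xi_t,X_t\}_{t\ge1}$ be a strictly stationary sequence with $\xi_t\in\{1,\dots,K\}$, $K\ge2$, and $X_t\in\mathbb R$. Put $p_j=\mathbf P(\xi_1=j)$ and $p=(p_1,\dots,p_K)$, and assume that all $p_j>0$. Only the $X_t$ are observed.

**Definition 1** (see [1, 2]). The observations are *conditionally independent* with densities $f=(f_1,\dots,f_K)$ if, given the controlling sequence $\{\xi_t\}$, they are independent and $X_t$ has density $f_{\xi_t}$. They have *chainwise dependence* if $\{\xi_t\}$ is also a Markov chain.

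Each observation has density $\bar f=\sum_jp_jf_j$. Let $\mathcal P_{n,f}$ be the law of $(X_1,\dots,X_n)$, and $\mathcal Q_{m,f}$ the law of $m$ independent observations with density $\bar f$. The latter is what an independent controlling sequence produces.

Throughout, the law of the control is known, and the $f_j$ range over a class $\mathcal F$ of densities that contains all infinitely differentiable densities with compact support. An example is the set of densities in the class $W_s$ of [1], whose $s$-th derivative is continuous, bounded and square integrable. Write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$.

**Definition 2** (see [3, 4]). The *deficiency* is

$$\delta(n,m)=\inf_T\ \sup_{f\in\mathcal F^K}\|T\mathcal P_{n,f}-\mathcal Q_{m,f}\|,$$

where $T$ runs over all Markov kernels from $\mathbb R^n$ to $\mathbb R^m$, and $\delta(n,0)=0$. The *extraction rate* is

$$\alpha^*=\sup\{\alpha\ge0:\ \delta(n,\lfloor\alpha n\rfloor)\to0\}.$$

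The deficiency is nondecreasing in $m$. Any procedure designed for $m$ independent observations can be applied to the output of a nearly optimal $T$. For a loss with values in $[0,1]$, its risk then changes by at most $\delta(n,m)$, up to an arbitrarily small amount.

**Some facts about the comparison of dependent and independent observations.**

Let $\nu_n(j)$ be the number of times $t\le n$ with $\xi_t=j$, and let $\mathbf D$ denote variance. For $K=2$, consider the Rosenblatt–Parzen estimate with scaled kernel $k_n\in L_2$. Summing covariances shows that its mean integrated squared error exceeds the value for independent observations by

$$\Big(\mathbf D\frac{\nu_n(1)}n-\frac{p_1p_2}n\Big)\int\big(k_n*(f_1-f_2)\big)^2dx .$$

For a chain with second eigenvalue $\rho$ and $n\ge2$, the first factor has the sign of $\rho$. The usual effective sample size is $n(1-\rho)/(1+\rho)$. Owen [5] studied thinning of a chain by a variance criterion of this kind. Neumann [6] coupled kernel estimates from weakly dependent data with estimates from independent data, but that coupling uses the unknown law and is not a kernel $T$.

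Axelrod, Garg, Han, Sharan and Valiant [7] studied the deficiency between independent samples of different sizes. Random supports, which we use below, are a standard device for lower bounds in that subject. Han and Niles-Weed [8] bounded the distance between a shuffled sample from given populations and an independent sample.

Lovász and Winkler [9] showed that a regular chain can be brought from every state exactly to equilibrium, by a stopping rule that ignores the states, if and only if it has no eigenvalue in $(0,1)$. Theorem 2(b) iterates their construction. Our lower bounds cover all procedures, including those that inspect the observations, create new ones, or aim only at approximate independence. We know of no earlier determination of $\delta(n,m)$ or $\alpha^*$ for this model.

We use the following known result.

**Lemma 1** (see [10], Theorem 4). *An urn contains $n$ balls of at most $K$ colours. The laws of the colours in $m\le n$ draws with and without replacement are at distance at most $Km/n$.*

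**Main Results.**

For a finite set $S$ of times, let $\nu_S$ be the vector with coordinates $\nu_S(j)=\#\{t\in S:\xi_t=j\}$, and let $\mathcal L(\nu_S)$ be its law. Let $M_m$ be the multinomial law with parameters $m$ and $p$. Minima, maxima and sums over $S$ are taken over the $m$-element subsets of $\{1,\dots,n\}$.

**Theorem 1.** *For every controlling sequence and $1\le m\le n$,*

$$\delta(n,m)=\min_\mu\Big\|\sum_S\mu(S)\,\mathcal L(\nu_S)-M_m\Big\|,\tag{1}$$

*where $\mu$ runs over probability distributions on these subsets. An optimal procedure draws $S$ from a minimizing $\mu$, independently of the data, and returns $(X_t)_{t\in S}$ in uniformly random order. If $m>n$, then $\delta(n,m)=1$.*

**Proof.** Under the stated procedure, the states of the returned observations are exchangeable. An exchangeable sequence is a uniformly random arrangement of its frequency vector. Hence the distance between these states and $m$ independent states equals the right side of (1). In both models the observations arise from the states through the same kernel, which cannot increase the distance. This proves the upper bound.

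For the lower bound, fix $T$, a smooth density $w$ with support in $(0,1)$, and integers $R\ge n$ and $L>KR$. Call the intervals $(i,i+1)$, $1\le i\le L$, cells. Choose disjoint sets $A_1,\dots,A_K\subset\{1,\dots,L\}$ of size $R$ uniformly at random, independently of the control. Give colour $j$ to the cells indexed by $A_j$, and put

$$f_j^A(x)=\frac1R\sum_{i\in A_j}w(x-i).$$

These densities belong to $\mathcal F$. For a set $H$ of frequency vectors, let $E_A(H)$ consist of the points of $\mathbb R^m$ whose coordinates lie in $m$ different coloured cells, with colour frequencies in $H$. Two independent observations share a cell with probability at most $1/R$, so

$$\mathcal Q_{m,f^A}(E_A(H))\ge M_m(H)-m^2/R.\tag{2}$$

Generate $X=(X_1,\dots,X_n)$ with densities $f^A$, and then $Y$ from $T(X,\cdot)$. Modify this experiment by drawing the cells of the observations in state $j$ from $A_j$ without replacement. This changes the joint law by at most $n^2/R$.

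In the modified experiment, symmetry under permutations of the cells has two consequences.

First, given the control, the occupied cells form a uniformly distributed $n$-tuple of distinct cells. The positions inside the cells are independent with density $w$. Therefore $(X,Y)$ is independent of the control.

Second, given the control, $X$ and $Y$, the coloured empty cells form a uniformly distributed subset of size $KR-n$ of the $L-n$ empty cells. Thus some coordinate of $Y$ lies in a coloured empty cell with probability at most $mKR/(L-n)$.

Let $G$ be the event that the coordinates of $Y$ lie in $m$ different occupied cells. Suppose that $m\le n$. On $G$, let $S$ be the set of times of the observations in those cells. Off $G$, put $S=\{1,\dots,m\}$. The set $S$ is a function of $(X,Y)$, so it is independent of the control. Denote its law by $\mu$. On $G$ the colour frequencies of $Y$ equal $\nu_S$. Returning to the original experiment, we obtain for every $H$

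$$\mathbf P(Y\in E_A(H))\le\sum_S\mu(S)\mathbf P(\nu_S\in H)+\frac{mKR}{L-n}+\frac{n^2}R.\tag{3}$$

The law $\mu$ does not depend on $H$. Choose $H$ to realize the distance between $M_m$ and $\sum_S\mu(S)\mathcal L(\nu_S)$. Average (2) over $A$ and subtract (3). The worst-case error of $T$ is then at least the right side of (1) minus

$$\frac{m^2+n^2}R+\frac{mKR}{L-n}.$$

Let $L\to\infty$ and then $R\to\infty$.

If $m>n$, the event $G$ is empty and (3) holds without the sum. Taking all frequency vectors for $H$ gives $\delta(n,m)=1$. ∎

**Corollary 1.** *For $1\le m\le n$,*

$$\delta(n,m)\le\frac{Km}n+\Big(\frac m2\sum_j\frac1{p_j}\,\mathbf D\frac{\nu_n(j)}n\Big)^{1/2}.$$

**Proof.** Take $\mu$ uniform and fix the control. By Lemma 1, the law of $\nu_S$ is within $Km/n$ of the multinomial law with probabilities $\hat p_j=\nu_n(j)/n$. By Pinsker's inequality and the $\chi^2$ bound on relative entropy, that law is within $\big(\frac m2\sum_j(\hat p_j-p_j)^2/p_j\big)^{1/2}$ of $M_m$. Take expectations and apply Jensen's inequality. ∎

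Thus the condition $\mathbf D(\nu_n(j)/n)\le c_j/\sqrt n$ of [1] allows any $m=o(\sqrt n)$ asymptotically independent observations to be extracted.

From now on the control is a stationary regular (irreducible and aperiodic) Markov chain with transition matrix $P=(p_{ij})$. For $d\ge0$ let $\Gamma_d$ be the matrix with entries $p_i((P^d)_{ij}-p_j)$. These entries decay geometrically in $d$. For $|S|=m$ put

$$W_S=\frac{\nu_S-mp}{\sqrt m},\qquad N_d(S)=\#\{t:\ t\in S,\ t+d\in S\}.$$

Then

$$\operatorname{Cov}W_S=\Gamma_0+\sum_{d\ge1}\frac{N_d(S)}m\,(\Gamma_d+\Gamma_d^{\top}),\tag{4}$$

and $\Gamma_0$ is the corresponding covariance under $M_m$.

We need limit theorems that are uniform in $S$. The passage from weak to local convergence through smoothness is a known technique; compare [11].

**Lemma 2.** *The fourth moments of $W_S$ are bounded uniformly in $S$. Suppose that $m\to\infty$ and $\operatorname{Cov}W_S\to\Sigma$ along a sequence of sets. Then:*

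*(a) $W_S$ converges in law to $N(0,\Sigma)$;*

*(b) if all $p_{ij}>0$, then $\|\mathcal L(\nu_S)-M_m\|\to\|N(0,\Sigma)-N(0,\Gamma_0)\|$.*

**Proof.** Take times $t_1\le\dots\le t_k$, $k\ge2$, with largest consecutive gap $d$. The joint law of the states on the two sides of this gap is within $C\theta^d$ of the product law, for a fixed $\theta<1$. A joint cumulant of state indicators at these times is a polynomial in their moments and vanishes under the product law. It is therefore $O(\theta^d)$.

At most $m(d+1)^{k-1}$ such tuples have $t_1\in S$. So the cumulants of order $k$ of $W_S$ are $O(m^{1-k/2})$, uniformly in $S$. This gives the moment bound, and (a) follows by the method of moments.

For (b), let $\varepsilon=\min p_{ij}$. Every entry of every $P^d$, $d\ge1$, is at least $\varepsilon$. List $S$ in increasing order and condition on the states at its odd-numbered elements. The states at the even-numbered elements become independent, and each takes every value with probability at least $\varepsilon^2$.

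Fix $j<K$. Condition further on which of these states lie in $\{j,K\}$, and on the values of the others. Suppose that $N$ of them lie in $\{j,K\}$. Then $\nu_S$ is determined by $\nu_S(j)$, which is a constant plus a sum of $N$ independent Bernoulli variables with parameters in $[\varepsilon^2,1-\varepsilon^2]$.

Such a sum is unimodal, so its distance from its unit shift equals its largest atom. By Fourier inversion this atom is at most $C(N+1)^{-1/2}$. Since $N$ stochastically dominates a binomial variable with parameters $\lfloor m/2\rfloor$ and $\varepsilon^2$, averaging gives

$$\|\mathcal L(\nu_S)-\mathcal L(\nu_S+e_j-e_K)\|\le C'm^{-1/2},\tag{5}$$

where $e_j$ are the coordinate vectors.

Keep the first $K-1$ coordinates of $W_S$ and spread each atom uniformly over its lattice cube of side $m^{-1/2}$. By (5), the resulting densities $h_S$ satisfy

$$\int|h_S(x+u)-h_S(x)|\,dx\le C''|u|.$$

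They are tight, so by the Kolmogorov–Riesz theorem they are relatively compact in $L_1$. By (a), they converge in $L_1$ to the density of the limiting normal law. The same argument applies to an independent control. Spreading the atoms preserves total variation distances, and (b) follows. ∎

Let $\lambda\ne1$ be a real eigenvalue of $P$. Choose a real right eigenvector $v$ with $\mathbf Ev(\xi_1)^2=1$. Then $\mathbf Ev(\xi_1)=0$ and $\mathbf Ev(\xi_t)v(\xi_u)=\lambda^{|t-u|}$. Thus $v\cdot W_S$ has variance

$$V_S(\lambda)=\frac1m\sum_{t,u\in S}\lambda^{|t-u|},\qquad 0^0=1,$$

whereas its variance under $M_m$ is $1$. For $V>0$ put

$$\Delta(V)=\|N(0,V)-N(0,1)\|.$$

If $V\ne1$, the two densities cross at $\pm c$, where $c^2=V\log V/(V-1)$. Hence $\Delta(V)=2|\Phi(c)-\Phi(c/\sqrt V)|$, with $\Phi$ the standard normal distribution function.

**Lemma 3.** *Let $m=m_n\to\infty$ and $m\le n$.*

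*(a) If $\liminf\min_SV_S(\lambda)\ge V>1$, or if $\limsup\max_SV_S(\lambda)\le V$ with $0<V<1$, then $\liminf\delta(n,m)\ge\Delta(V)$.*

*(b) If $\delta(n,m)\to0$ and $\mu_n$ minimizes (1), then $\sum_S\mu_n(S)\operatorname{Cov}W_S\to\Gamma_0$.*

**Proof.** (a) Use the event $|v\cdot W_S|\le c$ in (1). Its probability under $M_m$ tends to $2\Phi(c)-1$. Apply Lemma 2(a) along subsequences on which the covariance converges. In the first case we get

$$\limsup\max_S\mathbf P(|v\cdot W_S|\le c)\le2\Phi(c/\sqrt V)-1.$$

In the second case the lower limit of the minimum is at least this number. These bounds hold for every mixture over $S$ as well.

(b) When $S$ has law $\mu_n$, the vector $W_S$ converges in law to $N(0,\Gamma_0)$. Its fourth moments are bounded, so its second moments converge. ∎

**Theorem 2.** *Let the control be a stationary regular Markov chain.*

*(a) If $P$ has an eigenvalue in $(0,1)$, then $\delta(n,m)>0$ for all $m\ge2$, and $\delta(n,m_n)\to0$ if and only if $m_n=o(n)$.*

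*(b) If $P$ has no eigenvalue in $(0,1)$, there is an integer $d$ such that $\delta(n,m)=0$ whenever $n\ge d(m-1)+1$.*

*In particular, $\alpha^*>0$ if and only if $P$ has no eigenvalue in $(0,1)$.*

**Proof.** (a) Let $\lambda\in(0,1)$ be an eigenvalue and $2\le m\le n$. Keep only the consecutive pairs of $S$ and apply Jensen's inequality:

$$V_S(\lambda)\ge1+\frac{2(m-1)}m\,\lambda^{(n-1)/(m-1)}>1.$$

No mixture of the laws $\mathcal L(\nu_S)$ can therefore equal $M_m$, and $\delta(n,m)>0$. For $0<\alpha\le1$, Lemma 3(a) gives

$$\liminf\delta(n,\lfloor\alpha n\rfloor)\ge\Delta(1+2\lambda^{1/\alpha})>0.$$

By monotonicity in $m$, the condition $m_n=o(n)$ is necessary. It is sufficient by Corollary 1, because $\mathbf D(\nu_n(j)/n)=O(1/n)$.

(b) We follow [9]. After division by $z-1$, the characteristic polynomial of $P$ is a product of factors $z+r$ with $r\ge0$ and factors $(z-\zeta)(z-\bar\zeta)$ with $\zeta$ nonreal. For each such $\zeta$ choose $k\ge1$ with $\operatorname{Re}\zeta^k\le0$. The quadratic factor divides $(z^k-\zeta^k)(z^k-\bar\zeta^k)$, which has nonnegative coefficients.

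Multiply these polynomials, the linear factors and $z$, and normalize. We obtain

$$a(z)=\sum_{k=1}^da_kz^k,\qquad a_k\ge0,\quad a(1)=1,\quad (P-I)\,a(P)=0,$$

the last equality by the Cayley–Hamilton theorem. The columns of $a(P)$ are therefore constant. Since $p\,a(P)=p$, every row of $a(P)$ equals $p$.

Start at time $1$ and make $m-1$ independent steps with generating function $a$, independently of the data. The states at the visited times form a Markov chain with matrix $a(P)$, so they are independent with law $p$. The last time is at most $d(m-1)+1$. Apply (1). ∎

We next determine the rate. Call $\alpha\in[0,1]$ *admissible* if there is a stationary sequence $\{\eta_t\}_{t\in\mathbb Z}$ of zeros and ones such that

$$\mathbf E\eta_0=\alpha,\qquad\sum_{d\ge1}\mathbf E(\eta_0\eta_d)\,(\Gamma_d+\Gamma_d^\top)=0.\tag{6}$$

Zero is admissible. By weak compactness and the summability of $\Gamma_d$, there is a largest admissible number $\alpha_0$.

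**Theorem 3.** *Let the control be a stationary regular Markov chain, and let $\Lambda$ be the set of distinct negative eigenvalues of $P$.*

*(a) If all $p_{ij}>0$ and $m_n\le n$, then $\delta(n,m_n)\to0$ if and only if $\limsup m_n/n\le\alpha_0$. Thus $\alpha^*=\alpha_0$.*

*(b) For every such chain, whether or not all $p_{ij}$ are positive,*

$$\alpha^*\le\Big(1+\sum_{\lambda\in\Lambda}\frac{1+\lambda}{1-\lambda}\Big)^{-1}.$$

*(c) If the chain is reversible and has no eigenvalue in $(0,1)$, then*

$$\alpha^*\ge\Big(1+\sum_{\lambda\in\Lambda}\frac1{1-\lambda}\Big)^{-1}.$$

**Proof.** (a) Suppose that $\delta(n,m_n)\to0$ and that $m_n/n\to\alpha>0$ along a subsequence. Draw $S$ from a minimizing $\mu_n$, and draw $U$ independently and uniformly from $\{1,\dots,n\}$. Take a weakly convergent subsequence of the random sequences $\{\mathbf 1_S(U+t)\}_{t\in\mathbb Z}$. Its limit $\eta$ is stationary, with

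$$\mathbf E\eta_0=\alpha,\qquad \mathbf E\eta_0\eta_d=\lim\mathbf EN_d(S)/n.$$

Formula (4), Lemma 3(b) and dominated convergence give (6). Hence $\alpha\le\alpha_0$.

For the converse, the case $\alpha_0=0$ follows from Corollary 1. If $\alpha_0>0$, monotonicity allows us to assume $m_n/n\to\alpha_0$. Take $\eta$ satisfying (6) with $\alpha=\alpha_0$. Fill $\{1,\dots,n\}$ with independent copies of $(\eta_1,\dots,\eta_b)$, where $b=\lfloor\sqrt n\rfloor$, and let $S$ be the set of ones. By Chebyshev's inequality,

$$|S|/n\to\alpha_0,\qquad N_d(S)/n\to\mathbf E\eta_0\eta_d$$

in probability, for every $d$. A diagonal choice gives deterministic sets with these limits. Adding or deleting $o(n)$ points makes their size $m_n$ and preserves the limits. By (4) and (6), $\operatorname{Cov}W_S\to\Gamma_0$. Lemma 2(b) and Theorem 1 give $\delta(n,m_n)\to0$.

(b) Let $0<\alpha\le1$, $m=\lfloor\alpha n\rfloor$ and $\delta(n,m)\to0$. Put $\lambda_0=0$ and $\Lambda=\{\lambda_1,\dots,\lambda_q\}$. By Lemma 3(b), and since $V_S(0)=1$,

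$$\sum_S\mu_n(S)V_S(\lambda_i)\to1,\qquad0\le i\le q.$$

For real $c_0,\dots,c_q$ define

$$g_k=\sum_ic_i\lambda_i^k\quad(k\ge0),\qquad y_x=\sum_{t\in S,\ t\le x}g_{x-t}.$$

Summing geometric series, we find

$$\sum_{x\ge1}y_x^2=m\sum_{i,j}c_ic_j\,\frac{V_S(\lambda_i)+V_S(\lambda_j)}{2(1-\lambda_i\lambda_j)},\qquad\sum_{x=1}^ny_x=m\sum_kg_k+O(1),$$

uniformly in $S$. Apply the Cauchy–Schwarz inequality to the second sum, average over $\mu_n$, divide by $nm$ and pass to the limit:

$$\alpha\Big(\sum_kg_k\Big)^2\le\sum_{i,j}\frac{c_ic_j}{1-\lambda_i\lambda_j}=\sum_kg_k^2.\tag{7}$$

The classical Takenaka–Malmquist functions

$$\phi_i(z)=\frac{\sqrt{1-\lambda_i^2}}{1-\lambda_iz}\prod_{j<i}\frac{z-\lambda_j}{1-\lambda_jz},\qquad0\le i\le q,$$

are orthonormal on the unit circle. By partial fractions they are real linear combinations of the functions $(1-\lambda_jz)^{-1}$. We may therefore choose the $c_i$ so that $\sum_kg_kz^k=\sum_i\phi_i(1)\phi_i(z)$. Then

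$$\sum_kg_k=\sum_kg_k^2=\sum_i\phi_i(1)^2=1+\sum_{\lambda\in\Lambda}\frac{1+\lambda}{1-\lambda},$$

and (7) proves (b).

(c) The matrix $P$ is diagonalizable, and its eigenvalues other than $1$ lie in $\Lambda\cup\{0\}$. In the proof of Theorem 2(b) we may thus take

$$a(z)=z\prod_{\lambda\in\Lambda}\frac{z-\lambda}{1-\lambda}.$$

The mean step is $a'(1)=1+\sum_{\lambda\in\Lambda}(1-\lambda)^{-1}$. If $\alpha a'(1)<1$, the first $\lfloor\alpha n\rfloor$ visited times lie in $\{1,\dots,n\}$ with probability tending to one. On the exceptional event select any set of this size. ∎

For example, consider reversible chains with $K-1$ distinct negative eigenvalues. As these eigenvalues tend to zero, (b) and (c) give $\alpha^*\to1/K$, although $\alpha^*=1$ for an independent control.

We now turn to the two-state model of [1], where the whole limit can be computed. Write $\{x\}=x-\lfloor x\rfloor$ and $x_+=\max(x,0)$.

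**Theorem 4.** *Let the control be a stationary two-state chain with all $p_{ij}>0$, and put $\rho=p_{11}+p_{22}-1$. If $m\le n$ and $m/n\to\alpha\in(0,1]$, then*

$$\delta(n,m)\to\Delta(V(\alpha)),$$

*where*

$$V(\alpha)=\begin{cases}1+2\displaystyle\sum_{k\ge1}\rho^{\lfloor k/\alpha\rfloor}\big(1-(1-\rho)\{k/\alpha\}\big),&\rho>0,\\[3mm]1-\dfrac{2|\rho|}{1-\rho^2}\Big(2+\rho-\dfrac1\alpha\Big)_+,&\rho\le0.\end{cases}$$

*Consequently,*

$$\alpha^*=0\ \ (\rho>0),\qquad\alpha^*=1\ \ (\rho=0),\qquad\alpha^*=\frac1{2+\rho}\ \ (\rho<0).$$

*For $\rho>0$, the function $\Delta(V(\alpha))$ is continuous and strictly increasing. It is differentiable at $\alpha\in(0,1)$ if and only if $\alpha$ is irrational.*

**Proof.** Here $\Gamma_d=\rho^d\Gamma_0$, so $\operatorname{Cov}W_S=V_S(\rho)\Gamma_0$. By Theorem 1 and Lemma 2(b), any sequence of sets with $V_S(\rho)\to V>0$ gives $\limsup\delta(n,m)\le\Delta(V)$. The lower bounds will come from Lemma 3(a). The case $\rho=0$ is immediate, since the observations are then independent.

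*Positive $\rho$.* We must minimize the energy of $m$ particles on a line with a convex repulsive interaction. The optimality of the most uniform configuration is due to Hubbard [12] and to Pokrovsky and Uimin [13]. We give the short argument needed here.

Let $\ell(x)=\rho^{\lfloor x\rfloor}(1-(1-\rho)\{x\})$ for $x\ge0$. This is the linear interpolation of the sequence $\rho^d$, so it is convex and strictly decreasing. For $S=\{t_1<\dots<t_m\}$,

$$V_S(\rho)=1+\frac2m\sum_{k=1}^{m-1}\sum_{i=1}^{m-k}\ell(t_{i+k}-t_i).$$

Since $\sum_i(t_{i+k}-t_i)\le kn$, Jensen's inequality gives

$$V_S(\rho)\ge1+2\sum_{k=1}^{m-1}\frac{m-k}m\,\ell\Big(\frac{kn}{m-k}\Big).$$

Hence $\liminf\min_SV_S(\rho)\ge1+2\sum_k\ell(k/\alpha)=V(\alpha)>1$, and Lemma 3(a) applies.

For the upper bound take

$$t_i=1+\lfloor(i-1)n/m\rfloor,\qquad 1\le i\le m.$$

For fixed $k$, each difference $t_{i+k}-t_i$ equals $\lfloor kn/m\rfloor$ or $\lfloor kn/m\rfloor+1$, and $\ell$ is affine between these values. The differences sum to $kn+O(1)$, so their average tends to $k/\alpha$. The average of $\ell(t_{i+k}-t_i)$ therefore tends to $\ell(k/\alpha)$. It is at most $\rho^k$, and dominated convergence gives $V_S(\rho)\to V(\alpha)$.

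*Negative $\rho$.* Put $r=-\rho$ and

$$\sigma=\sum_{d\in\mathbb Z}\rho^{|d|}=\frac{1-r}{1+r},\qquad\tau=\sum_{d\in2\mathbb Z}\rho^{|d|}=\frac{1+r^2}{1-r^2}.$$

For a set $B$ of times write $Q(B)=\sum_{t,u\in B}\rho^{|t-u|}$. Let $B$ now be the complement of $S$ in $\{1,\dots,n\}$. We have $\sum_{u=1}^n\rho^{|t-u|}=\sigma+O(r^t+r^{n-t})$. Expanding $\mathbf 1_S=1-\mathbf 1_B$ gives, uniformly in $S$,

$$Q(S)=\sigma\,(n-2|B|)+Q(B)+O(1).$$

Discarding the negative terms, which come from odd distances, gives $Q(B)\le\tau|B|$. Therefore

$$\limsup\max_SV_S(\rho)\le\frac{\sigma(2\alpha-1)+\tau(1-\alpha)}\alpha=1-\frac{2r}{1-r^2}\Big(2-r-\frac1\alpha\Big).$$

For $\alpha>1/(2-r)$ this equals $V(\alpha)\in(0,1)$, and Lemma 3(a) applies. For $\alpha\le1/(2-r)$ the claimed limit is zero and no lower bound is needed.

For the upper bound put $b=\min\{n-m,\lfloor(1-r)m\rfloor\}$. Start at time $1$, make $b$ steps of length $2$, and then $m-1-b$ steps of length $1$. The last time is $m+b\le n$. Moreover $b/m\to\kappa=\min\{1/\alpha-1,\,1-r\}$. The pairs that join the two stretches contribute $O(1)$ to $Q(S)$, so

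$$V_S(\rho)\to\kappa\tau+(1-\kappa)\sigma=1-\frac{2r}{1-r^2}(1-r-\kappa)=V(\alpha).$$

This proves the limit. The values of $\alpha^*$ follow because $\Delta(V)=0$ only for $V=1$.

*Differentiability.* Let $\rho>0$ and $\beta=1/\alpha$. The series $\sum_k\ell(k\beta)$ converges uniformly on $\beta\ge1$ and is strictly decreasing. The one-sided derivatives of its $k$-th term are bounded by $k\rho^{k-1}$ in absolute value, so they may be summed termwise.

The slope of $\ell$ jumps by $(1-\rho)^2\rho^{d-1}>0$ at each positive integer $d$ and is constant in between. The two one-sided derivatives of the series thus agree exactly when no $k\beta$ is an integer, that is, when $\beta$ is irrational. Finally, $\Delta$ is smooth on $(1,\infty)$, with $\Delta'(V)=cV^{-3/2}\Phi'(c/\sqrt V)>0$. ∎

The corners at the rational points arise by the same mechanism as the devil's staircase of Bak and Bruinsma [14].

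**Corollary 2.** *In the setting of Theorem 4, let $\rho=-r<0$ and $m\ge2$. Then $\delta(n,m)=0$ if $n-1\ge2(m-1)$, and $\delta(n,m)>0$ if $n-1<\frac{2+r}{1+r}(m-1)$.*

**Proof.** For the first statement use $a(z)=z(z+r)/(1+r)$ in Theorem 2(b).

Suppose that $\delta(n,m)=0$. By (1), some set $S$, with consecutive gaps $d_1,\dots,d_{m-1}$, satisfies

$$\mathbf P(\nu_S(1)=m)=p_1\prod_i(p_1+p_2\rho^{d_i})\ge p_1^m.$$

The inequality between the arithmetic and geometric means gives $\sum_i\rho^{d_i}\ge0$. For every integer $d\ge1$ we have $\rho^d\le-r+(d-1)r(1+r)$. Hence $n-1\ge\sum_id_i\ge\frac{2+r}{1+r}(m-1)$. ∎

Since $(1+r)/(2+r)<1/(2-r)$, exact independence costs strictly more than asymptotic independence. We have not determined the exact boundary of the region where $\delta(n,m)=0$.

Returning to the comparison in [1], Theorem 4 gives

$$\delta(n,n)\to\Delta\Big(\frac{1+\rho}{1-\rho}\Big).$$

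This limit is positive for $\rho\ne0$ and is the same for $\rho$ and $-\rho$. So a sample with chainwise dependence cannot replace an independent sample of equal size, even when its kernel estimate has the smaller error. The sign of $\rho$ matters once observations may be discarded: any negative correlation leaves more than half of the sample usable, while any positive correlation leaves only $o(n)$ observations. Our upper bounds hold for arbitrary densities. The lower bounds use the fact that $\mathcal F$, like $W_s$, imposes no common bound on the derivatives, and they are not asserted for a fixed Sobolev ball.
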